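# Identifying General-response Diagnostic Models with Unknown Exponential Families: Beyond Binary Skills

Claude

*Autonomous unpublished manuscript*

## Abstract

The identifiability theory of general-response cognitive diagnostic models (CDMs) assumes that the skills are binary. We show that continuous and count responses can reveal this fact, together with the response distributions. We consider locally independent items, each following an exponential family indexed by a common latent vector. The base measures, the sufficient statistics and the latent distribution are all unknown. The latent distribution needs an exponential moment and may be discrete, continuous or mixed. Count items follow unknown power-series families with tails no lighter than Poisson. Suppose that every $q$-dimensional latent subspace is measured by at least $2q+1$ continuous or count items. We prove that the whole model is then identified, up to an affine change of latent coordinates, among all such models of no larger dimension. For linear loadings we obtain exact thresholds. With real-valued responses, the $2q+1$ condition is necessary for a guarantee that covers every model with the given loadings. The weaker $q+1$ condition suffices for generic latent distributions, and no model is identifiable without it. As a consequence, a counting rule on the $\mathbf Q$-matrix separates binary skills from continuous traits, such as speed, for almost all loadings.

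**Keywords:** Cognitive diagnostic model; Exponential family; Factor analysis; General responses; Nonparametric identifiability; $\mathbf Q$-matrix.

## 1 Introduction

Cognitive diagnostic models describe an examinee by a vector of binary skills, and a $\mathbf Q$-matrix records which skills each item involves. Computer-based tests now supply response times and counts in addition to right-or-wrong scores. Lee and Gu (2024) formulated CDMs for responses of any type. They proved identifiability under essentially the $\mathbf Q$-matrix conditions known for categorical data. Later work also identifies the $\mathbf Q$-matrix and the number of skills (Gu, 2025; Lee and Gu, 2025).

These results compare one discrete latent model with another. They do not say whether the same data could come from graded skills, from continuous traits, or from a combination of the two. This matters in practice. Response times are commonly attributed to a continuous speed (van der Linden, 2006), and apparent latent classes may only reflect a poorly chosen response distribution.

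Categorical responses cannot resolve the issue. When the sample space is finite, Carathéodory's theorem replaces any latent distribution by a finitely supported one that fits equally well. For binary responses with a known analytic link and an unrestricted smooth latent density, Cui and Xu (2026) show that even the item parameters are almost never identifiable. Identification is recovered only as the test length diverges (see also Douglas, 2001). Results for partial mastery accordingly use a parametric latent distribution (Wu et al., 2026).

We ask whether a test of fixed length can do better with general responses. We work in the class of Bartholomew (1984) and Moustaki and Knott (2000), where the latent vector is the natural parameter of each item, but we leave the exponential families unspecified. Several parts of this class are well understood:

- Anderson and Rubin (1956) treat linear factor analysis.
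- Hall and Zhou (2003) and Allman et al. (2009) treat finitely many classes with unknown response distributions.
- Barndorff-Nielsen (1965) treats arbitrary mixtures of a known exponential family.

Among more general results, Hu and Schennach (2008) identify continuous latent variables from three measurements, with injectivity conditions imposed on the candidate models. Khemakhem et al. (2020) obtain affine identifiability from an observed auxiliary variable. Exponential-family recognition-parametrised models (Walker et al., 2023) have the same algebraic form as our model, and a recent preprint (arXiv:2612.49199) gives sufficient conditions for their identifiability. We have not been able to compare its hypotheses with ours in detail. It may overlap with Theorem 1, and we do not use it.

This paper makes three contributions. *First*, a $2q+1$ condition identifies the latent dimension, the latent distribution and the response families together. Sample spaces are arbitrary and no smoothness is assumed. Competing models of no larger dimension need not satisfy any rank or injectivity condition. *Second*, for linear loadings we find the exact conditions for strict and for generic identifiability. In particular, $d+1$ items can identify a generic $d$-dimensional latent distribution, and $d$ items never can. *Third*, we translate these conditions into $\mathbf Q$-matrix rules under which binary skills are a conclusion rather than an assumption.

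Section 2 defines the model, and Section 3 states the identifiability results. Section 4 gives a consistency result, Section 5 examines the TIMSS 2019 design, and Section 6 discusses what remains open. All proofs are in the Supplementary Material.

## 2 General-response Models with an Unspecified Latent Distribution

### 2.1 General Model Setup

Let $\mathbf Y=(Y_1,\dots,Y_J)$, where $Y_j$ takes values in an arbitrary measurable space $\mathcal Y_j$. Write $[J]=\{1,\dots,J\}$. Given a latent vector $\theta\in\mathbb R^d$, the responses are independent with distributions

$$
\mathbb P_{j,\theta}(dy)=\exp\{\theta^\top T_j(y)-\psi_j(\theta)\}\,\mu_j(dy). \tag{1}
$$

Here $\mu_j$ is a nonzero $\sigma$-finite measure, $T_j:\mathcal Y_j\to\mathbb R^d$ is measurable, and $\psi_j$ is the log normalizing constant. Let $\Theta$ be the convex set on which every $\psi_j$ is finite.

The distribution $G$ of $\theta$ is *admissible* if

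- $G(\Theta)=1$;
- $G$ is not concentrated on an affine hyperplane;
- $\int e^{\epsilon\|\theta\|}G(d\theta)<\infty$ for some $\epsilon>0$.

The second requirement is a convention, because a model that violates it can be rewritten in a smaller dimension. We take $d\ge1$ for the true model. A competing model may have dimension zero, which means independent responses.

A possibly empty set $\mathcal C\subseteq[J]$ of *count items* is designated in advance. For $j\in\mathcal C$ we require $\mathcal Y_j=\{0,1,2,\dots\}$ and

$$
T_j(y)=\lambda_j y,\qquad \mu_j(\{y\})\ge c^{\,y+1}/y!\quad\text{for all }y, \tag{2}
$$

for some $\lambda_j\in\mathbb R^d$ and $c>0$. Both $\lambda_j$ and $\mu_j$ are unknown. The Poisson and negative binomial families satisfy (2).

**Definition 1 (ExpLVM).** *An exponential latent variable model is a collection $(d,G,\{\mu_j,T_j\})$ that satisfies (1), satisfies (2) for $j\in\mathcal C$, and has an admissible $G$.*

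The density of $\mathbf Y$ with respect to $\mu_1\otimes\dots\otimes\mu_J$ is $H(\sum_jT_j(y_j))$, where

$$
H(u)=\int e^{\theta^\top u}\,\nu(d\theta),\qquad \nu(d\theta)=e^{-\sum_j\psi_j(\theta)}\,G(d\theta). \tag{3}
$$

We next record which latent directions an item measures. Call a function on $\mathcal Y_j$ *discrete* if it takes countably many values outside a $\mu_j$-null set. Define the subspaces

$$
L_j=\{v: v^\top T_j\text{ is discrete}\}^{\perp}\quad(j\notin\mathcal C),\qquad L_j=\operatorname{span}(\lambda_j)\quad(j\in\mathcal C).
$$

Item $j$ *measures* a subspace $E\subseteq\mathbb R^d$ if $L_j$ is not orthogonal to $E$. Let $n(E)$ be the number of such items. Categorical items are allowed, but they have $L_j=\{0\}$ and do not contribute to $n(E)$.

The model has *linear loadings* $\Lambda=(\lambda_1,\dots,\lambda_J)^\top$ if $T_j=\lambda_jt_j$ for real functions $t_j$, where either $t_j$ is not discrete, or $j\in\mathcal C$ and $t_j(y)=y$. Then $L_j=\operatorname{span}(\lambda_j)$ for every $j$.

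### 2.2 Examples

**Example 1 (Pure items of a general-response CDM).** Let $\theta=\mathbf A\in\{0,1\}^K$. Suppose item $j$ depends only on skill $k$, through two mutually absolutely continuous distributions $\mathbb P_{j,0}$ and $\mathbb P_{j,1}$. Then (1) holds with

$$
\mu_j=\mathbb P_{j,0},\qquad T_j=e_k\log(d\mathbb P_{j,1}/d\mathbb P_{j,0}).
$$

Thus (1) places no further restriction on such items. If the likelihood ratio is not discrete, then $L_j=\operatorname{span}(e_k)$.

**Example 2 (Additive CDMs with continuous traits).** Let $\theta=(\mathbf A,\tau)\in\{0,1\}^K\times\mathbb R^D$, and let $\log Y_j\mid\theta\sim N(\beta_{j0}+\beta_j^\top\theta,\gamma_j)$. This model has linear loadings $\lambda_j=\beta_j/\gamma_j$. For $D=0$ it is the lognormal-ACDM of Lee and Gu (2024), and for $K=0$ it is a lognormal speed model. Additive Poisson models with the log link also have linear loadings.

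**Example 3 (Nonparametric latent classes).** Consider $m$ classes whose distributions for each item are mutually absolutely continuous. Take $\theta\in\{0,e_1,\dots,e_{m-1}\}$ and let $T_j$ collect the log likelihood ratios against one class. This is an ExpLVM of dimension $m-1$.

## 3 Identifiability

### 3.1 Strict Identifiability

An affine change of $\theta$ can be absorbed into $T_j$ and $\mu_j$, and an irrelevant coordinate can always be appended to $\theta$. The following definition allows for both facts.

**Definition 2 (Identifiability).** *Two ExpLVMs are equivalent if $\bar d=d$ and some invertible affine map $\varphi$ carries $\bar G$ to $G$ and satisfies $\bar{\mathbb P}_{j,\bar\theta}=\mathbb P_{j,\varphi(\bar\theta)}$ for all $j$ and $\bar G$-almost all $\bar\theta$. An ExpLVM is identifiable if it is equivalent to every ExpLVM with $\bar d\le d$ that gives the same distribution of $\mathbf Y$.*

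**Theorem 1.** *An ExpLVM is identifiable if the following condition holds.*

> **R.** *Every nonzero subspace $E\subseteq\mathbb R^d$ satisfies $n(E)\ge2\dim E+1$.*

Condition R is imposed only on the true model. If two models with the same distribution both satisfy R, they are equivalent whatever their dimensions, since the theorem applies to the one of larger dimension. In Example 3, if every $L_j$ equals $\mathbb R^{m-1}$, condition R is the familiar bound $J\ge2m-1$.

The idea of the proof is easiest to see when $\mathbf Y$ has a smooth density $p$. Formula (3) is a form of the Dutch identity of Holland (1990), and differentiating it gives

$$
\frac{\partial^2\log p(\mathbf y)}{\partial y_i\,\partial y_j}=T_i'(y_i)^\top\operatorname{Cov}(\theta\mid\mathbf Y=\mathbf y)\,T_j'(y_j),\qquad i\ne j.
$$

So at each response pattern, the Hessian of the log density has the structure of a linear factor model, even when $\theta$ is binary. Passing to a fixed finite partition of the responses destroys this information. The proof supplies the derivatives without assuming smoothness, and it interpolates counts by solving a moment problem.

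For linear loadings, the base-packing theorem of Edmonds (1965) shows that R is the row-deletion condition of Anderson and Rubin: after any row of $\Lambda$ is removed, two disjoint sets of $d$ independent rows remain. This condition cannot be weakened.

**Theorem 2.** *Let $\mathcal Y_j=\mathbb R$ for all $j$, and fix $\Lambda$. All ExpLVMs with linear loadings $\Lambda$ are identifiable if and only if R holds. When R fails, there is a counterexample in which $(\theta,\mathbf Y)$ is jointly Gaussian.*

Once some items satisfy R, further items need not follow (1). They may, for example, be binary scores with arbitrary skill interactions.

**Proposition 1.** *Assume R. Let $Y_0$ be an additional response, independent of $\mathbf Y$ given $\theta$, with an arbitrary conditional distribution $\mathbb P_{0,\theta}$. Suppose a second model of this form, with $\bar d\le d$, gives the same distribution of $(Y_0,\mathbf Y)$. Then, with $\varphi$ from Theorem 1, $\bar{\mathbb P}_{0,\bar\theta}(B)=\mathbb P_{0,\varphi(\bar\theta)}(B)$ almost surely for each measurable $B$.*

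### 3.2 Generic Identifiability

Outside an exceptional set of latent distributions, about half as many items suffice. Following Allman et al. (2009), we describe the exceptional set by a polynomial equation.

**Definition 3 (Generic identifiability).** *Fix $\{\mu_j,T_j\}$ such that $\Theta$ has nonempty interior. The model is generically identifiable if there are finitely many bounded measurable functions $f_i$ on $\Theta$, and a polynomial $\Pi(G)$ in the integrals $\int f_i\,dG$, with two properties: $\Pi(G)\ne0$ for some admissible $G$, and the ExpLVM is identifiable for every admissible $G$ with $\Pi(G)\neq0$.*

The set $\{\Pi\ne0\}$ is open and dense in total variation. Indeed, if $\Pi(G_0)\ne0$, then for any $G$ the polynomial $\epsilon\mapsto\Pi((1-\epsilon)G+\epsilon G_0)$ has finitely many zeros.

**Theorem 3.** *Fix item families with linear loadings $\Lambda$ such that $\Theta$ has nonempty interior. Consider the following condition.*

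> **R\*.** *Every nonzero subspace $E\subseteq\mathbb R^d$ satisfies $n(E)\ge\dim E+1$.*

*(a) If R\* holds, the model is generically identifiable. Moreover, for each $n\ge N_d:=(d+1)\{(d+2)^2+1\}^2$, it is identifiable for Lebesgue-almost every $G$ with $n$ atoms.*

*(b) If R\* fails, the model is not identifiable for any admissible $G$.*

The competitors in (a) are all ExpLVMs of dimension at most $d$. They need not have linear loadings or finitely many classes.

Condition R\* says that $\Lambda$ has rank $d$ after any one row is removed, so it can hold with $J=d+1$. For $d=1$, two items suffice, whereas the argument of Hu and Schennach (2008) uses three measurements. Table 1 summarizes the three theorems.

| Loadings $\Lambda$ | Identifiability |
|---|---|
| R holds | For all base measures and all admissible $G$ |
| R\* holds and R fails | For generic $G$, but not for every model |
| R\* fails | Never |

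*Table 1: The three regimes for real-valued responses with linear loadings.*

### 3.3 Consequences for Cognitive Diagnosis

Say that $\Lambda$ has pattern $\mathbf Q\in\{0,1\}^{J\times d}$ if $\lambda_{jk}=0$ whenever $q_{jk}=0$.

**Proposition 2.** *Suppose every set of $q\ge1$ columns of $\mathbf Q$ has at least $2q+1$ nonzero rows. Then R holds for almost every $\Lambda$ with pattern $\mathbf Q$. Otherwise it holds for none. The same statement holds for R\* with $q+1$ in place of $2q+1$.*

The first rule is known from linear factor analysis (Sato, 1992; Hosszejni and Frühwirth-Schnatter, 2022). It is implied by the generic identifiability conditions in Theorem 2 of Lee and Gu (2024).

**Corollary 1.** *Suppose R holds and $\theta=(\mathbf A,\tau)$ has support $\{0,1\}^K\times\mathbb R^D$, where $D\ge0$. Consider any ExpLVM of dimension at most $K+D$ with the same distribution of $\mathbf Y$.*

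*(a) Its latent support is an invertible affine image of $\{0,1\}^K\times\mathbb R^D$.*

*(b) If its support is $\{0,1\}^{\bar K}\times\mathbb R^{\bar D}$, then $\bar K=K$, $\bar D=D$, and the two skill distributions agree up to a permutation of the skills and sign flips. When $D=0$, so do the response distributions and the $\mathbf Q$-matrices, where $q_{jk}=1$ means that $\mathbb P_{j,\alpha}$ depends on $\alpha_k$.*

*When $D=0$, condition R holds whenever each skill has three pure items as in Example 1 whose likelihood ratios are not discrete.*

Three pure items per skill is the condition in Proposition 2 of Lee and Gu (2024). With non-discrete likelihood ratios, it therefore also excludes every ExpLVM with at most $K$ graded or continuous skills. Their results remain the applicable ones for categorical data and for response distributions that are not mutually absolutely continuous.

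## 4 Consistent Estimation

Identifiability gives consistency without a parametric form for the items or for $G$.

**Proposition 3.** *Let $\mathcal C=\emptyset$ and $\mu_j=e^{b_j}\mu_j^0$, where the $\mu_j^0$ are fixed probability measures. Let $\{b_j,T_j\}$ range over a set of bounded measurable functions that is compact in the supremum norm. Let $G$ range over all distributions on a compact subset of $\mathbb R^d$, with the weak topology. Suppose the true model lies in this parameter space and is identifiable. Then, almost surely, every limit point of the maximum likelihood estimators from an i.i.d. sample is equivalent to the true model.*

## 5 Application to the TIMSS 2019 Design

Lee and Gu (2024, Table 2) analyze response times on $J=29$ items with $K=7$ skills and no pure items. In their $\mathbf Q$-matrix, the skills can be assigned disjoint triples of items that involve them:

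| Number | Algebra | Geometry | Data and Prob. | Knowing | Applying | Reasoning |
|---|---|---|---|---|---|---|
| 1, 2, 3 | 5, 6, 8 | 10, 11, 23 | 12, 13, 27 | 4, 14, 15 | 17, 20, 22 | 7, 9, 16 |

Hence any $q$ skills involve at least $3q\ge2q+1$ items. Now append $D$ all-one columns for continuous traits. A set of columns that contains a trait has 29 nonzero rows, and $29\ge2(7+D)+1$ for $D\le7$.

By Proposition 2 and Corollary 1, for almost all linear loadings this booklet identifies seven binary skills together with up to seven continuous traits, in the sense of Definition 2. Neither lognormality nor the binary nature of the skills has to be known. This is a property of the design, and it does not assert that the model fits the observed data.

## 6 Discussion

Within the exponential class, finitely many continuous or count items can determine both the latent structure and the response families. Three questions remain open.

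*First*, genericity in Theorem 3 refers to all latent distributions, or to those with many atoms. It does not cover distributions restricted to $\{0,1\}^K$, and two items need not identify one binary skill (Hall and Zhou, 2003). We have not determined the exact generic threshold for binary skills.

*Second*, our necessity results concern linear loadings. Items that measure several directions through different features of the response may allow shorter tests.

*Third*, Proposition 3 gives no rate of convergence. A quantitative version of Theorem 1 would be a step toward a formal test of binary skills against graded ones.

## Supplementary Material

### S.1 Preliminaries

Fix two ExpLVMs with the same distribution of $\mathbf Y$ and with $\bar d\le d$. Bars refer to the second model. Let $\mathcal U$ be the interior of the convex set $\{H<\infty\}$, and let $h=\log H$. The function $h$ is real analytic on $\mathcal U$. Its Hessian is the covariance matrix of a distribution equivalent to $G$, so it is positive definite.

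Write $U=\sum_jT_j(Y_j)$. The posterior of $\theta$ given $\mathbf Y$ is proportional to $e^{\theta^\top U}\nu(d\theta)$. Admissibility gives $\mathbb E(e^{\epsilon\|\theta\|}\mid\mathbf Y)<\infty$ almost surely, so $U\in\mathcal U$ almost surely. The same facts hold for the second model.

The density in (3) is positive. Hence $\mu_j$ and $\bar\mu_j$ are both equivalent to the law $P_j$ of $Y_j$, and the law of $\mathbf Y$ is equivalent to $\otimes_jP_j$. Put $g_j=\log(d\bar\mu_j/d\mu_j)$. Equality of the two distributions gives

$$
h\Big(\sum_jT_j(y_j)\Big)=\bar h\Big(\sum_j\bar T_j(y_j)\Big)+\sum_jg_j(y_j)\qquad \otimes_jP_j\text{-almost everywhere}. \tag{S.1}
$$

Define the analytic function

$$
F(x,\bar x,g)=h(x)-\bar h(\bar x)-g\qquad\text{on }\mathcal D=\mathcal U\times\bar{\mathcal U}\times\mathbb R.
$$

The first lemma lets us treat count items as continuous ones.

**Lemma 1.** *There are independent random vectors $Z_j\in\mathbb R^d\times\mathbb R^{\bar d}\times\mathbb R$, with laws $\rho_j$ and first components $X_j$, such that:*

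1. *almost surely, $\sum_jZ_j\in\mathcal D$ and $F(\sum_jZ_j)=0$;*
2. *the law of $(T_j,\bar T_j,g_j)(Y_j)$ is absolutely continuous with respect to $\rho_j$;*
3. *$v^\top X_j$ is concentrated on a countable set if and only if $v\perp L_j$.*

*For linear loadings, also $X_j\in\operatorname{span}(\lambda_j)$.*

*Proof.* For $j\notin\mathcal C$, let $\rho_j$ be the law of $(T_j,\bar T_j,g_j)(Y_j)$. If $\mathcal C$ is empty, we are done.

Otherwise let $y$ denote the responses outside $\mathcal C$, and let $w$ and $\bar w$ be the sums of their statistics in the two models. For almost every $y$, the following hold at every count vector: identity (S.1) is valid, and its two arguments lie in $\mathcal U$ and $\bar{\mathcal U}$. For almost every $y$, the marginal densities at $y$ are also finite. Call such $y$ good. By convexity,

$$
R_y(t)=h\Big(w+\sum_{j\in\mathcal C}t_j\lambda_j\Big)-\bar h\Big(\bar w+\sum_{j\in\mathcal C}t_j\bar\lambda_j\Big)-\sum_{j\notin\mathcal C}g_j(y_j)
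$$

is defined for all $t\in[0,\infty)^{\mathcal C}$, with arguments in $\mathcal U$ and $\bar{\mathcal U}$. It equals $\sum_{j\in\mathcal C}g_j(t_j)$ at integer $t$.

Fix a good $y^0$, with sums $w^0$ and $\bar w^0$. Extend $g_j$ to $[0,\infty)$ by setting $g_j(t)=R_{y^0}(te_j)-R_{y^0}(0)+g_j(0)$. We claim that $R_y(t)=\sum_{j\in\mathcal C}g_j(t_j)$ for every good $y$ and all real $t\ge0$. After exponentiation, this equation reads

$$
H\Big(w+\sum_jt_j\lambda_j\Big)\prod_j\bar H(\bar w^0+t_j\bar\lambda_j)
=\kappa\,\bar H\Big(\bar w+\sum_jt_j\bar\lambda_j\Big)\prod_jH(w^0+t_j\lambda_j), \tag{S.2}
$$

where $j$ runs over $\mathcal C$ and $\kappa>0$ does not depend on $t$.

Each side of (S.2) is a product of Laplace transforms. It therefore equals $\int\prod_jx_j^{t_j}\,m(dx)$ for a finite positive measure $m$ on $(0,\infty)^{\mathcal C}$. The two measures have the same moments, because (S.2) holds at integer $t$.

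Finiteness of the marginal density implies that $H(w+n\lambda_j)\mu_j(\{n\})$ is bounded in $n$. The same holds for the second model and at $y^0$. By (2), for some constant $B$,

$$
\int x_j^n\,dm\le B^{n+1}(n!)^2\le B^{n+1}(2n)!.
$$

Thus $\int\cosh(\delta\sqrt{x_j})\,dm<\infty$ for small $\delta$. Attach independent fair signs to the coordinates $\sqrt{x_j}$. The two resulting measures have equal moments, and their moment generating functions are finite near zero. They therefore coincide, and so do the two measures $m$. This proves (S.2) for all real $t\ge0$.

For $j\in\mathcal C$, let $\rho_j$ be the law of $(t\lambda_j,t\bar\lambda_j,g_j(t))$, where $t$ is drawn from an equal mixture of $P_j$ and the standard exponential distribution. All the assertions follow. ∎

The next lemma provides derivatives for merely measurable models. "Manifold" means a connected, embedded, real-analytic submanifold, and a single point is allowed.

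**Lemma 2.** *Let $\rho$ be a probability measure on a Euclidean space. There are countably many disjoint Borel sets $B_m$ of positive measure and total measure one, and manifolds $\mathcal X_m\supseteq B_m$, with the following property. Let $O\subseteq\mathcal X_m$ be connected and relatively open. An analytic function on $O$ that vanishes on a subset of $O\cap B_m$ of positive measure vanishes on all of $O$.*

*Proof.* Given a Borel set $B$ of positive measure, choose a manifold $\mathcal X$ of least dimension with $\rho(B\cap\mathcal X)>0$. Every manifold of smaller dimension meets $B\cap\mathcal X$ in a null set. A maximal disjoint family of sets obtained in this way is countable and has total measure one.

Suppose $f$ is analytic and not identically zero on $O$. In local coordinates, each zero of $f$ lies in a set $\{\partial^\beta f=0,\ \nabla\partial^\beta f\ne0\}$ for some multi-index $\beta$. So the zeros lie in countably many manifolds of smaller dimension, and these meet $B_m$ in a null set. ∎

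Apply Lemma 2 to each $\rho_j$, obtaining sets $B_{jm}$ and manifolds $\mathcal X_{jm}$. After removing null sets, we may assume that every neighborhood of every point of $B_{jm}$ meets $B_{jm}$ in positive measure. A *tangent vector at* $z_j\in B_{jm}$ is a tangent vector of $\mathcal X_{jm}$. A *patch at* $z_j$ is a connected, relatively open neighborhood of $z_j$ in $\mathcal X_{jm}$.

Let $V_j$ be the span of all tangent vectors at all points of $\bigcup_mB_{jm}$. For $S\subseteq[J]$, put $V_S=\sum_{j\in S}V_j$ and $L_S=\sum_{j\in S}L_j$. We need three facts.

**Fact 1.** *Each $\mathcal X_{jm}$ lies in a translate of $V_j$, and the projection of $V_j$ on the first component $\mathbb R^d$ contains $L_j$.*

Let a linear functional vanish on $V_j$. The squared norm of its gradient along $\mathcal X_{jm}$ is analytic and vanishes on $B_{jm}$. By Lemma 2, the functional is constant on $\mathcal X_{jm}$, which proves the first assertion. If the functional is $(x,\bar x,g)\mapsto v^\top x$, then $v^\top X_j$ is concentrated on a countable set. So $v\perp L_j$, which proves the second.

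Call $(z_1,\dots,z_J)$ *regular* if $z_j\in\bigcup_mB_{jm}$ for all $j$ and $\sum_jz_j\in\mathcal D$. Call a regular tuple *typical* if, for each $j$, it remains regular when $z_j$ is replaced by $\rho_j$-almost any point. By Lemma 1 and Fubini's theorem, almost every tuple is typical.

**Fact 2.** *At a regular tuple, $F$ vanishes on $O_1+\dots+O_J$ for all sufficiently small patches $O_j$ at $z_j$.*

For small patches this sum lies in $\mathcal D$. The function $F(\sum_jz_j')$ is analytic on $\prod_jO_j$ and vanishes almost everywhere with respect to $\otimes_j\rho_j$. Now apply Lemma 2 and Fubini's theorem to one variable at a time.

We use the theorem of Rado (1942) in the form given by Perfect (1969). For nonempty subsets $E_j$, $j\in I$, of a finite-dimensional vector space, with $I$ finite, it states that

$$
\max_{\xi_j\in E_j}\dim\operatorname{span}\{\xi_j:j\in I\}
=\min_{S\subseteq I}\Big\{\dim\operatorname{span}\bigcup_{j\in S}E_j+|I\setminus S|\Big\}.
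$$

**Fact 3.** *For each $I\subseteq[J]$, there are a typical tuple and tangent vectors $\xi_j$ at $z_j$, $j\in I$, whose span has dimension $\min_{S\subseteq I}\{\dim V_S+|I\setminus S|\}$.*

Rado's theorem provides tangent vectors that attain this maximal dimension. Extend each to a continuous tangent field near its base point. Rank is lower semicontinuous, so the maximum is attained on a set of tuples of positive probability. This set contains a typical tuple.

The last lemma passes from local to global equivalence.

**Lemma 3.** *Suppose $\bar d=d$, and let $V=\{(a,Ma,b^\top a):a\in\mathbb R^d\}$ with $M$ invertible. Suppose that for each $j$ there is a typical tuple at which $\sum_{i\ne j}(O_i-z_i)$ contains a neighborhood of $0$ in $V$, for all patches $O_i$. Then the two models are equivalent.*

*Proof.* Put $\varphi(\bar\theta)=M^\top\bar\theta+b$. Fix $j$ and its tuple, and write $\sum_{i\ne j}z_i=(w,\bar w,c)$. Let $(x,\bar x,g)$ be any value of the $j$th coordinate that keeps the tuple regular. By Fact 2, for all small $a$,

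$$
h(w+x+a)=\bar h(\bar w+\bar x+Ma)+c+g+b^\top a.
$$

Uniqueness of moment generating functions shows that

$$
e^{\theta^\top(w+x)}\nu(d\theta)\ \text{ is the image under }\varphi\text{ of }\ e^{\bar\theta^\top(\bar w+\bar x)+c+g}\,\bar\nu(d\bar\theta). \tag{S.3}
$$

Compare (S.3) for two such values $(x,\bar x,g)$ and $(x',\bar x',g')$. For $\bar\nu$-almost all $\bar\theta$,

$$
\varphi(\bar\theta)^\top(x'-x)=\bar\theta^\top(\bar x'-\bar x)+g'-g.
$$

Since $\bar\nu$ is not concentrated on a hyperplane, $\bar x'-\bar x=M(x'-x)$ and $g'-g=b^\top(x'-x)$. Thus each $\rho_j$ is supported on a single translate of $V$.

By Lemma 1, the functions $\bar T_j-MT_j$ and $g_j-b^\top T_j$ are almost everywhere constant. Substituting into (1) gives $\bar{\mathbb P}_{j,\bar\theta}=\mathbb P_{j,\varphi(\bar\theta)}$.

The coordinates of a regular tuple lie in the supports of the $\rho_j$. Hence, for any one instance of (S.3), almost surely $(U,\bar U)=(w+x+a,\ \bar w+\bar x+Ma)$ for some $a$ depending on $\mathbf Y$. Multiplying (S.3) by $e^{a^\top\theta}$ shows that $\varphi$ carries the posterior of $\bar\theta$ to the posterior of $\theta$. Averaging over the common distribution of $\mathbf Y$ shows that it carries $\bar G$ to $G$. ∎

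### S.2 Proof of Theorem 1

Let $S\subseteq[J]$ minimize $\dim V_S+J-|S|$, and put $r=\dim V_S$. By Fact 3, there are a typical tuple and tangent vectors $\xi_1,\dots,\xi_J$ whose span $W$ has dimension $r+J-|S|$. This forces the vectors $\xi_j$, $j\in S$, to span $V_S$. Write $z=\sum_jz_j=(u,\bar u,c)$.

**Step 1: an orthogonality relation.** By Fact 1, addition maps $\prod_{j\in S}O_j$ into a translate of $V_S$. It is a submersion at the chosen tuple, so its image contains a relative neighborhood of $\sum_{j\in S}z_j$. By Fact 2,

$$
F\Big(z+v+\sum_{k\notin S}(z_k'-z_k)\Big)=0
$$

for all small $v\in V_S$ and all $z_k'$ in small patches at $z_k$. Differentiating once and twice gives

$$
DF(z)[\xi]=0,\qquad D^2F(z)[v,\xi]=0\qquad(v\in V_S,\ \xi\in W). \tag{S.4}
$$

**Step 2: a dimension count.** The projection $(a,\bar a,c)\mapsto(a,\bar a)$ is injective on the kernel of $DF(z)$, because $\partial F/\partial g=-1$. It is therefore injective on $W$. Moreover,

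$$
D^2F(z)[(a,\bar a,c),(a',\bar a',c')]=a^\top\nabla^2h(u)\,a'-\bar a^\top\nabla^2\bar h(\bar u)\,\bar a'
$$

is a nondegenerate symmetric form in the projected vectors, which lie in $\mathbb R^{d+\bar d}$. By (S.4), the projections of $V_S$ and $W$ are orthogonal for this form. Their dimensions thus sum to at most $d+\bar d$:

$$
2r+J-|S|\le d+\bar d\le2d. \tag{S.5}
$$

Let $E=L_S^\perp$ and $q=\dim E$. Fact 1 gives $r\ge d-q$, so $J-|S|\le2q$. No item in $S$ measures $E$, and hence $n(E)\le2q$. Condition R forces $q=0$. Now (S.5) gives $S=[J]$ and $r=\bar d=d$.

**Step 3: equivalence.** The space $V=V_{[J]}$ has dimension $d$ and projects onto the first component $\mathbb R^d$. So $V=\{(a,Ma,b^\top a)\}$ for some $M$ and $b$. By (S.4), $\nabla^2h(u)=M^\top\nabla^2\bar h(\bar u)M$, and hence $M$ is invertible.

Fix $j$. For $S'\subseteq[J]\setminus\{j\}$, let $q'=d-\dim L_{S'}$. Then $\dim V_{S'}\ge d-q'$, and R implies that at least $q'$ items lie outside $S'\cup\{j\}$. By Fact 3, there is a typical tuple at which tangent vectors of the items other than $j$ span $V$. The submersion argument of Step 1 verifies the hypothesis of Lemma 3, which completes the proof. ∎

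### S.3 Proof of Theorem 2

Sufficiency is Theorem 1, so suppose R fails. For a positive definite $\Sigma$ and a large $\kappa$, take $T_j(y)=\lambda_jy$, $\mu_j(dy)=e^{-\kappa y^2/2}dy$, and $\nu$ proportional to $N(0,\Sigma)$. This defines a jointly Gaussian ExpLVM in which the density of $\mathbf Y$ is proportional to

$$
\exp\{-\mathbf y^\top(\kappa I-\Lambda\Sigma\Lambda^\top)\mathbf y/2\}.
$$

If $\operatorname{rank}\Lambda<d$, projecting $\theta$ on the row space of $\Lambda$ gives a representation of smaller dimension. We may therefore assume rank $d$.

Choose $E$ with $\dim E=q\ge1$ and $n(E)\le2q$. After changing latent coordinates and reordering the items, $\Lambda=(\Lambda_1,\Lambda_2)$, where $\Lambda_1$ stacks $I_q$, an $m\times q$ matrix $B$ with $m\le q$, and zero rows. For small $\epsilon>0$, put

$$
\Sigma_1=(I_q-\epsilon B^\top B)^{-1},\qquad C=(I_m-\epsilon BB^\top)^{-1},\qquad \Delta=\operatorname{diag}(-I_q,\ \epsilon^{-1}I_m,\ 0).
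$$

The matrix $\Lambda_1\Sigma_1\Lambda_1^\top+\Delta$ vanishes outside its leading block of order $q+m$. That block equals

$$
\begin{pmatrix}\epsilon B^\top CB&B^\top C\\ CB&\epsilon^{-1}C\end{pmatrix}
=\epsilon^{-1}\begin{pmatrix}\epsilon B^\top\\ I_m\end{pmatrix}C\begin{pmatrix}\epsilon B& I_m\end{pmatrix},
$$

which is positive semidefinite of rank $m\le q$.

Take $\Sigma=\operatorname{diag}(\Sigma_1,I_{d-q})$. Then $\Lambda\Sigma\Lambda^\top+\Delta=\bar\Lambda\bar\Lambda^\top$ for a matrix $\bar\Lambda$ with at most $d$ columns. Consider the Gaussian model with loadings $\bar\Lambda$, base measures $e^{-(\kappa+\Delta_{jj})y^2/2}dy$, and $\bar\nu$ proportional to $N(0,I)$. It gives the same density of $\mathbf Y$. The conditional variances of $Y_1$ in the two models are $1/\kappa$ and $1/(\kappa-1)$, so the models are not equivalent. ∎

### S.4 Proof of Theorem 3

If $n(E)\le\dim E$ for some $E\ne\{0\}$, then a nonzero $v\in E$ is orthogonal to all but at most one $\lambda_j$. Conversely, the span of such a $v$ violates R\*. Thus R\* holds exactly when $\Lambda$ has rank $d$ after any one row is removed.

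**Part (b).** Choose $v\ne0$ orthogonal to every $\lambda_j$ except possibly $\lambda_1$. If also $v\perp\lambda_1$, then $\operatorname{rank}\Lambda<d$ and the dimension can be reduced.

Otherwise, given $(\theta,\mathbf Y)$, draw $\zeta\in\{0,1\}$ with log odds $v^\top T_1(Y_1)$, and put $\bar\theta=\theta+\zeta v$. Because $v^\top U=v^\top T_1(Y_1)$, the pair $(\bar\theta,\mathbf Y)$ follows (1) and (3) with the same statistics and with

$$
\bar\nu=\nu*(\delta_0+\delta_v),\qquad \bar\mu_1=\frac{\mu_1}{1+e^{v^\top T_1}},\qquad \bar\mu_j=\mu_j\quad(j>1).
$$

The law of $\bar\theta$ is admissible, and (2) is preserved. Equivalence of the two models would make $\log\{1+e^{(v^\top\lambda_1)t_1}\}$ almost everywhere an affine function of $t_1$. This is impossible, because the function is strictly convex and $t_1(Y_1)$ is not concentrated on two points.

**Part (a).** Label the items so that $\lambda_1\ne0$. We show that a nonequivalent competitor forces $\nabla h$ to satisfy a polynomial equation that does not depend on the competitor.

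**Step 1: a universal polynomial.** Let $m=(d+2)^2+1$. Let $\mathcal S\subseteq(\mathbb R^d)^{m\times m}$ be the set of arrays $(x_{kl})$ for which there are matrices $C_k\in\mathbb R^{(d+1)\times(d+2)}$ and vectors $\eta_l\in\mathbb R^{d+2}$ satisfying

$$
\begin{pmatrix}a_{kl}\\ \beta_{kl}\end{pmatrix}=C_k\eta_l,\qquad a_{kl}\ne0,\qquad a_{kl}^\top x_{kl}=\beta_{kl}\qquad(k,l\in[m]).
$$

The $C_k$ and $\eta_l$ have $m(d+2)^2$ entries in total. Given them, each $x_{kl}$ lies in a hyperplane. So $\mathcal S$ is a projection of a semialgebraic set of dimension at most

$$
m(d+2)^2+(d-1)m^2<dm^2.
$$

A projection of a semialgebraic set is semialgebraic of no larger dimension, and a semialgebraic set has the same dimension as its Zariski closure (Bochnak et al., 1998, Sections 2.2 and 2.8). Hence a nonzero polynomial $\Phi$, depending only on $d$, vanishes on $\mathcal S$.

We claim that if the model is not identifiable, then

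$$
\Phi\big((\nabla h(w_k+\tau_l\lambda_1))_{k,l}\big)=0\quad\text{whenever all }w_k+\tau_l\lambda_1\in\mathcal U. \tag{S.6}
$$

**Step 2: analytic arcs.** Take a nonequivalent competitor and apply Section S.1. By Lemmas 1 and 2, the first component of every point of $\mathcal X_{jm}$ lies in $\operatorname{span}(\lambda_j)$. By Fact 1, each item with $\lambda_j\ne0$ has, with positive probability, a tangent vector whose first component is nonzero. Choose a typical tuple at which this holds for all such items. Their patches contain analytic arcs

$$
z_j(s_j)=(x_j+s_j\lambda_j,\ \bar x_j(s_j),\ c_j(s_j)),\qquad z_j(0)=z_j.
$$

Hold the other items fixed and drop their zero rows from $\Lambda$. By Fact 2, on an open box around $s=0$,

$$
h(u+\Lambda^\top s)=\bar h\Big(\bar u_0+\sum_j\bar x_j(s_j)\Big)+c_0+\sum_jc_j(s_j)
$$

for constants $u$, $\bar u_0$ and $c_0$. Let $\bar L(s)$ be the matrix with rows $\bar x_j'(s_j)^\top$, and let $\gamma(s)$ be the vector with entries $c_j'(s_j)$. Differentiation gives

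$$
\Lambda\nabla h(u+\Lambda^\top s)-\gamma(s)\in\operatorname{col}\bar L(s). \tag{S.7}
$$

Let $r$ be the maximal rank of $\bar L(s)$ on the box. By analyticity, it is attained on a dense set.

**Step 3: the column spaces differ.** Suppose that $\operatorname{col}\Lambda\subseteq\operatorname{col}\bar L(s)$ at every point of rank $r$. Then $r=\bar d=d$, and the two column spaces are equal at those points. By (S.7) and continuity, throughout the box,

$$
\bar L(s)=\Lambda M(s)^\top,\qquad\gamma(s)=\Lambda b(s).
$$

By R\*, the rows other than row $j$ already determine $M(s)$ and $b(s)$. Those rows do not involve $s_j$. Since $j$ is arbitrary, $M$ and $b$ are constant, and $M$ is invertible.

The arcs are then straight segments with directions $(\lambda_j,M\lambda_j,b^\top\lambda_j)$. After any one item is removed, these directions still span $V=\{(a,Ma,b^\top a)\}$. Lemma 3 makes the models equivalent, a contradiction. Hence there is a point $s^0$ of rank $r$ with $\operatorname{col}\Lambda\not\subseteq\operatorname{col}\bar L(s^0)$.

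**Step 4: proof of (S.6).** Choose $r$ rows and $r$ columns that give a nonzero minor of $\bar L(s^0)$. For a further row $i$, let $\ell_i(s;\xi)$ be the determinant formed by these $r$ columns of $\bar L(s)$ and a column $\xi$, restricted to the $r$ chosen rows and row $i$.

Each $\ell_i(s;\cdot)$ is linear and vanishes on $\operatorname{col}\bar L(s)$. At $s^0$, the common kernel of these functionals is exactly $\operatorname{col}\bar L(s^0)$. So one of them, say $\ell$, does not vanish on $\operatorname{col}\Lambda$ at $s^0$.

Define $a(s)\in\mathbb R^d$ by $a(s)^\top x=\ell(s;\Lambda x)$, and put $\beta(s)=\ell(s;\gamma(s))$. By (S.7), on a small box around $s^0$,

$$
a(s)\ne0,\qquad a(s)^\top\nabla h(u+\Lambda^\top s)=\beta(s).
$$

A determinant is linear in each row, and only the row of item 1 can involve $s_1$. Therefore

$$
\begin{pmatrix}a(s)\\ \beta(s)\end{pmatrix}=C(s_{-1})\,\eta(s_1),\qquad \eta(s_1)=\big(1,\ \bar x_1'(s_1),\ c_1'(s_1)\big),
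$$

where $s_{-1}$ collects the other coordinates and $\eta$ is padded with zeros to length $d+2$.

By R\*, the point $u+\sum_{j\ne1}s_j\lambda_j$ ranges over an open subset of $\mathbb R^d$. The array in (S.6) thus belongs to $\mathcal S$ for all $(w_1,\dots,w_m,\tau_1,\dots,\tau_m)$ in a nonempty open set. The domain in (S.6) is open and convex, so analyticity proves the claim.

**Step 5: the polynomial in $G$.** Let $\mathcal K$ be the interior of the convex hull of the support of $U$. It does not depend on $G$. It is nonempty, because $\Lambda$ has rank $d$ and each $t_j(Y_j)$ is nondegenerate.

Fix $u\in\mathcal K$. By compactness of the unit sphere, there are $c,\delta>0$ such that, for every unit vector $e$, the set $\{\mathbf y:e^\top(\sum_jT_j(y_j)-u)\ge\delta\}$ has $\otimes_j\mu_j$-measure at least $c$. Hence

$$
f_u(\theta):=\exp\Big\{\theta^\top u-\sum_j\psi_j(\theta)\Big\}\le c^{-1}e^{-\delta\|\theta\|}.
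$$

So $\mathcal K\subseteq\mathcal U$ for every $G$. Also, $H(u)=\int f_u\,dG$ and $\nabla H(u)=\int\theta f_u\,dG$ are integrals of bounded functions.

Fix a grid of $m^2$ distinct points $u_{kl}=w_k+\tau_l\lambda_1$ in $\mathcal K$, and define

$$
\Pi(G)=\Big\{\prod_{k,l}H(u_{kl})\Big\}^{\deg\Phi}\ \Phi\big((\nabla H(u_{kl})/H(u_{kl}))_{k,l}\big).
$$

This is a nonzero homogeneous polynomial in $(d+1)m^2=N_d$ such integrals. By (S.6), $\Pi(G)\ne0$ implies identifiability.

The $N_d$ functions $e^{\theta^\top u_{kl}}$ and $\theta_ie^{\theta^\top u_{kl}}$ are linearly independent on the interior of $\Theta$, because the $u_{kl}$ are distinct. Choose $N_d$ interior points at which their evaluation matrix is invertible. These points cannot lie on one hyperplane.

For measures on these points, the map from the weights to the $N_d$ integrals is a linear isomorphism. So $\Pi$ is nonzero at some positive weights, and by homogeneity we may scale them to sum to one. The resulting $G$ is admissible, which proves generic identifiability.

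Finally, let $n\ge N_d$. Then $\Pi$ is analytic on the connected set of $n$ interior atoms with positive weights summing to one. It is not identically zero there, since the extra atoms can be given small weights. Its zero set therefore has Lebesgue measure zero. ∎

### S.5 Proofs of the Remaining Results

**Proof of Proposition 1.** Define the admissible distribution

$$
G_B(d\theta)=\frac{1+\mathbb P_{0,\theta}(B)}{1+\mathbb P(Y_0\in B)}\,G(d\theta),
$$

and define $\bar G_B$ in the same way. Under both, the law of $\mathbf Y$ is proportional to $\mathbb P(\mathbf Y\in\cdot)+\mathbb P(Y_0\in B,\mathbf Y\in\cdot)$. Condition R does not depend on the latent distribution, so Theorem 1 gives an equivalence map $\varphi_B$.

The map $\theta\mapsto(\mathbb P_{j,\theta})_{j\in[J]}$ is injective. Indeed, if two parameters give the same distributions, their difference is orthogonal to every $L_j$, and the $L_j$ span $\mathbb R^d$. Hence $\varphi_B=\varphi$. Comparing $dG_B/dG$ with $d\bar G_B/d\bar G$ gives the result. ∎

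**Proof of Proposition 2.** Let $c=2$ for R and $c=1$ for R\*. If the counting rule fails for a set of columns, the corresponding coordinate subspace violates the condition for every $\Lambda$.

Suppose the rule holds, and delete any row. Hall's marriage theorem, applied to $c$ copies of each column, gives $c$ disjoint sets of $d$ remaining rows, each matched to all the columns. The corresponding determinants are nonzero polynomials in the free loadings. For almost every $\Lambda$ they are all nonzero, for every choice of the deleted row.

Let $E\ne\{0\}$, and delete a row that measures $E$. Each of the $c$ remaining bases contains at least $\dim E$ rows that measure $E$. Hence $n(E)\ge c\dim E+1$. ∎

**Proof of Corollary 1.** The map $\varphi$ of Theorem 1 carries one support onto the other, which gives (a).

In (b), counting connected components gives $\bar K=K$, and then $\bar D=D$. The linear part of $\varphi$ preserves $\{0\}\times\mathbb R^D$. So $\varphi$ induces an affine bijection of $\mathbb R^K$ that permutes the vertices of the unit cube. Such a map sends edges to edges, and it is therefore a coordinate permutation combined with sign flips. When $D=0$, equivalence matches the response distributions, and these determine $\mathbf Q$.

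For the last assertion, a subspace $E$ is nonorthogonal to at least $\dim E$ of the vectors $e_k$. Thus $n(E)\ge3\dim E\ge2\dim E+1$. ∎

**Proof of Proposition 3.** The parameter space is compact and metrizable, and the densities with respect to $\otimes_j\mu_j^0$ are bounded above and away from zero. The conditional densities are equicontinuous in $\theta$. Hence the log density depends continuously on the parameter in the supremum norm.

The log densities thus form a totally bounded class and obey a uniform strong law of large numbers. Almost surely, every limit point of the estimators has expected log likelihood at least that of the true model. It therefore gives the same distribution of $\mathbf Y$. Its latent distribution cannot lie on a hyperplane, since that would give a representation of smaller dimension. So it is an ExpLVM, and identifiability completes the proof. ∎

## References

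Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium*, 5:111–150.

arXiv:2612.49199. Sufficient conditions for the identifiability of exponential-family recognition-parametrised models. Preprint.

Barndorff-Nielsen, O. (1965). Identifiability of mixtures of exponential families. *Journal of Mathematical Analysis and Applications*, 12:115–121.

Bartholomew, D. J. (1984). The foundations of factor analysis. *Biometrika*, 71:221–232.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

Douglas, J. A. (2001). Asymptotic identifiability of nonparametric item response models. *Psychometrika*, 66:531–540.

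Edmonds, J. (1965). Lehman's switching game and a theorem of Tutte and Nash-Williams. *Journal of Research of the National Bureau of Standards*, 69B:73–77.

Gu, Y. (2025). Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 31:201–224.

Holland, P. W. (1990). The Dutch identity: A new tool for the study of item response models. *Psychometrika*, 55:5–18.

Hosszejni, D. and Frühwirth-Schnatter, S. (2022). Cover it up! Bipartite graphs uncover identifiability in sparse factor analysis. arXiv:2211.00671.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76:195–216.

Khemakhem, I., Kingma, D. P., Monti, R. P., and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*.

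Lee, S. and Gu, Y. (2024). New paradigm of identifiable general-response cognitive diagnostic models: Beyond categorical data. *Psychometrika*, 89.

Lee, S. and Gu, Y. (2025). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

Moustaki, I. and Knott, M. (2000). Generalized latent trait models. *Psychometrika*, 65:391–411.

Perfect, H. (1969). A generalization of Rado's theorem on independent transversals. *Proceedings of the Cambridge Philosophical Society*, 66:513–515.

Rado, R. (1942). A theorem on independence relations. *Quarterly Journal of Mathematics*, 13:83–89.

Sato, M. (1992). A study of an identification problem and substitute use of principal component analysis in factor analysis. *Hiroshima Mathematical Journal*, 22:479–524.

van der Linden, W. J. (2006). A lognormal model for response times on test items. *Journal of Educational and Behavioral Statistics*, 31:181–204.

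Walker, W. I., Soulat, H., Yu, C., and Sahani, M. (2023). Unsupervised representation learning with recognition-parametrised probabilistic models. *AISTATS*.

Wu, J., Martinková, P., and Erosheva, E. (2026). Identifiability of partial-mastery cognitive diagnostic models. arXiv:2607.16593.
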